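# Universal consistency and inconsistency of depth-based nearest-neighbor classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paindaveine and Van Bever took as the $k$ nearest neighbors of a point the $k$ observations that are deepest once the sample has been symmetrized about that point. They proved that the resulting affine-invariant classifiers are consistent when both populations have almost everywhere continuous densities, and left open whether any depth function gives universal consistency. We show that one does. Projection depth, with a scale functional adjusted for the mass carried by hyperplanes, gives almost sure convergence to the Bayes risk under every distribution, as soon as $k\to\infty$ and $k/n\to0$. For halfspace depth in $\mathbb R^d$, we prove a maximal inequality and deduce that continuity can be replaced with local $L^p$ integrability of the density for some $p>d$. Absolute continuity alone is not enough: for $d\ge10$, the halfspace classifier is inconsistent under a density that is locally in $L^p$ for all $p<2$. In particular, it violates Stone's domination condition.

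*Keywords:* affine-invariance; halfspace depth; maximal inequality; nearest neighbors; projection depth; universal consistency.

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{0,1\}$. Write $P$ for the law of $X$ and put $\eta(x)=\Pr[Y=1\mid X=x]$. The smallest possible misclassification probability, $\mathrm{Err}_{\rm opt}$, is that of the Bayes rule $\mathbb I[\eta(x)>1/2]$. A rule $\hat m_n$ built from independent copies $(X_i,Y_i)$, $i\le n$, has conditional error
$$\mathrm{Err}_n=\Pr[\hat m_n(X)\ne Y\mid (X_i,Y_i),\,i\le n].$$
It is *consistent* if $\mathrm{Err}_n\to\mathrm{Err}_{\rm opt}$ in probability, and *strongly consistent* if the convergence is almost sure. Either property is *universal* if it holds for every law of $(X,Y)$.

The Euclidean $k$-nearest-neighbor ($k$NN) rule is universally consistent (Stone [16]), and strongly so under suitable tie-breaking (Devroye, Györfi, Krzyżak and Lugosi [4]). Its output, however, depends on the coordinate system. Classifiers based on statistical depth do not have this defect, but the consistency results for the max-depth rule (Ghosh and Chaudhuri [9]) and the DD rule (Li, Cuesta-Albertos and Liu [13]) essentially require elliptical populations.

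Paindaveine and Van Bever [15] combined the two approaches by using depth to select the neighbors. Their Theorem 3.1 gives consistency, for a large class of depth functions, when both populations have densities whose discontinuities form a Lebesgue null set. They left open whether the domination condition in Stone's theorem holds for some depth function, and with it whether any of their classifiers is universally consistent.

To our knowledge, theirs is still the best consistency result for these rules. The affine-invariant estimate of Biau, Devroye, Dujmović and Krzyżak [1] is likewise proved consistent for a density and an almost everywhere continuous $\eta$. Vencálek and Hlubinka [19] study a different depth-based rule. The theory of $k$NN rules in metric spaces (Collins, Kumari and Pestov [2]; Györfi, Pestov, Walk and Weiss [11]) concerns a fixed metric. Hatko [12] treats uniformly equivalent random norms that are independent of the sample and the query, as well as a two-stage adaptive rule. Depth-based neighborhoods depend on both the sample and the query, and need not have bounded eccentricity.

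We prove three results.

1. For an adjusted projection depth, which equals the usual one at every absolutely continuous distribution, the classifier is **strongly universally consistent** (Theorem 3.1). The usual projection depth gives strong consistency under every absolutely continuous distribution.
2. For halfspace depth, **no continuity is needed** if $X$ has a density that is locally in $L^p$ for some $p>d$ (Theorem 3.2).
3. For halfspace depth and $d\ge10$, **consistency fails under some absolutely continuous distributions** (Theorem 3.3). The continuity assumption therefore cannot simply be deleted from the theorem of [15], and Stone's condition fails for this depth.

Section 2 describes the depth functions and their neighborhoods. Section 3 defines the classifiers (Section 3.1) and states the positive results (Section 3.2) and the negative ones (Section 3.3). Section 4 lists what remains open. All proofs are in the Appendix.

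## 2. Depth-based neighbors

Throughout, $|A|$ is the Lebesgue measure of $A$, and $B(x,r)$ is a closed Euclidean ball.

### 2.1. Statistical depth functions

In the sense of Zuo and Serfling [20], a depth function $D(\cdot,Q)$ is (P1) affine-invariant, (P2) maximal at the center of a symmetric $Q$, (P3) nonincreasing along rays from a deepest point, and (P4) vanishing at infinity. We use the following examples.

- The *halfspace depth* $D_H(y,Q)$ is the infimum of the $Q$-masses of the closed halfspaces containing $y$.
- The *simplicial depth* $D_S(y,Q)$ is the probability that $y$ lies in the convex hull of $d+1$ independent points drawn from $Q$. Its sample version averages over subsets of size $d+1$.
- The *Mahalanobis depth* is $D_M(y,Q)=1/(1+(y-\mu)'\Sigma^{-1}(y-\mu))$, where $\mu$ and $\Sigma$ are the mean and covariance matrix of $Q$.

To define projection depth, take quantiles to be midpoints of quantile intervals. For $Z\sim Q$, let $m_u$ be the median of $u'Z$, and let $s_u$ be the quantile of order $\alpha$ of $|u'Z-m_u|$. Consider
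$$\Big(1+\sup_{u\neq0}\frac{|u'y-m_u|}{s_u}\Big)^{-1},\qquad\text{with }0/0=0.\tag{2.1}$$
The choice $\alpha=1/2$ gives the usual *projection depth* $D_{Pr}(y,Q)$.

Let $A(Q)$ be the affine hull of the support of $Q$, and put
$$\Delta(Q)=\sup\{Q(H): H\text{ is a hyperplane not containing }A(Q)\}.$$
By Lemma A.1, $\Delta(Q)<1$. The *adjusted projection depth* $D_*(y,Q)$ is (2.1) with
$$\alpha=\frac{1+\Delta(Q)}2 .$$
It satisfies (P1)–(P4) at every $Q$. Indeed, $\Delta$ is affine-invariant, the supremum in (2.1) is convex in $y$ and vanishes at a center of symmetry, and $m_u,s_u$ are bounded over unit vectors $u$.

If $Q$ has a density, then $D_*=D_{Pr}$. For $n$ points in general position, $n\alpha=(n+d)/2$. Up to rounding, this is the modified median absolute deviation of Tyler [18] and Gather and Hilker [8]. The quantity $\Delta$ also comes from breakdown theory; see Davies and Gather [3].

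### 2.2. Depth-based neighborhoods

Let $P^{(n)}$ be the empirical law of $X_1,\dots,X_n$. Let $P_x^{(n)}$ be that of the $2n$ points $X_i$ and $2x-X_i$, and let $P_x$ be the corresponding symmetrization of $P$. As in [15], the neighbors of $x$ are the $k$ deepest observations with respect to $P_x^{(n)}$, ties included. Their index set is
$$\mathcal N(x)=\big\{i:\ \#\{l: D(X_l,P_x^{(n)})>D(X_i,P_x^{(n)})\}<k\big\}.$$

For halfspace depth, the ordering is governed by slabs. For a finite measure $Q$, put
$$S(x,y,u)=\{z:|u'(z-x)|<|u'(y-x)|\},\qquad \rho_Q(x,y)=\sup_{\|u\|=1}Q(S(x,y,u)).$$
A closed halfspace containing $x$ has $P_x^{(n)}$-mass at least $1/2$. One that misses $x$ forms, with its reflection, the complement of a slab. Hence
$$D_H(y,P_x^{(n)})=\tfrac12\big(1-\rho_{P^{(n)}}(x,y)\big),\qquad y\ne x.\tag{2.2}$$

## 3. Depth-based $k$NN classifiers

### 3.1. Definition and basic properties

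With $W_i(x)=\mathbb I[i\in\mathcal N(x)]/\#\mathcal N(x)$, the classifier of [15] is
$$\hat m_n(x)=\mathbb I[\hat\eta_n(x)>1/2],\qquad \hat\eta_n(x)=\sum_{i=1}^nW_i(x)Y_i .$$
It is affine-invariant by (P1). By Corollary 6.1 of [5],
$$0\le \mathrm{Err}_n-\mathrm{Err}_{\rm opt}\le2\int|\hat\eta_n-\eta|\,dP.\tag{3.1}$$
From now on, $k=k_n$ is any sequence with $k_n\to\infty$ and $k_n/n\to0$.

### 3.2. Consistency results

Let $V$ be the linear space parallel to $A(P)$. We replace the properties (Q1)–(Q3) used in [15] with the following one.

**(Q4)** *Bounded eccentricity at $P$.* For $P$-almost every $x$, there is $\kappa\in(0,1)$ such that, almost surely for all large $n$, the map $v\mapsto D(x+v,P_x^{(n)})$ on $V$ is a strictly decreasing function of a norm $\nu$ satisfying $\kappa\|v\|\le\nu(v)\le\|v\|$. The norm may depend on $x$ and on the sample.

**Theorem 3.1.** *If $D$ satisfies (Q4) at $P$, then $\int|\hat\eta_n-\eta|\,dP\to0$ almost surely, so that $\hat m_n$ is strongly consistent. Property (Q4) holds*

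*(i) for $D_*$, at every $P$;*

*(ii) for $D_{Pr}$, if $\Delta(P)<1/2$, and in particular if $P$ has a density;*

*(iii) for $D_M$, if the covariance matrix of $P$ exists and is invertible.*

*In particular, the classifier based on $D_*$ is strongly universally consistent.*

The proof does not verify Stone's condition for the weights $W_i$. It dominates them, outside a small set of queries, by weights that depend only locally on the sample. It uses Stone's cones in the form suited to convex sets, which goes back to Morse [14], and bounded differences as in [4].

Halfspace neighborhoods can be arbitrarily elongated, in directions that vary with $x$ and $n$, so they need a different argument.

**Theorem 3.2.** *Let $D=D_H$, and let $P$ have a density $f$. Assume that $P$-almost every $x$ satisfies at least one of the following conditions:*

*(a) $f^p$ is integrable on a neighborhood of $x$ for some $p>d$;*

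*(b) $\eta$ is continuous at $x$.*

*Then $\int|\hat\eta_n-\eta|\,dP\to0$ in probability, so that $\hat m_n$ is consistent. If $k_n/\log n\to\infty$, the convergence is almost sure.*

The assumption in [15] forces both (a) and (b) to hold $P$-almost everywhere. Condition (a) alone covers all pairs of bounded densities, however irregular. The main tool is a maximal inequality for averages over halfspace neighborhoods, with a constant that does not depend on the sample (Lemma A.3).

### 3.3. Inconsistency results

Halfspace depth meets all the requirements placed on $D$ in [15]. Nevertheless, it is not consistent under all densities.

**Theorem 3.3.** *Let $D=D_H$ and $d\ge10$. For every sequence $(k_n)$ as above, there is a law of $(X,Y)$ under which $\hat m_n$ is not consistent, although $X$ has a density that is locally in $L^p$ for every $p<2$.*

Stone's theorem [16] gives consistency under a given $P$ if three conditions hold:

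- the largest weight $W_i(X)$ tends to zero in probability;
- for each $a>0$, the total weight of the observations outside $B(X,a)$ tends to zero in probability;
- for some constant $c$, all $n$ and all measurable $\varphi\ge0$,
$$E\sum_iW_i(X)\varphi(X_i)\le c\int\varphi\,dP.\tag{3.2}$$

For halfspace depth, the first two hold under every density, by $W_i\le1/k$ and Lemma A.5. So (3.2), the condition left open in [15], fails for the law in Theorem 3.3.

Once atoms are allowed, counterexamples are much simpler. The next one also shows why $D_{Pr}$ had to be adjusted.

**Proposition 3.1.** *Let $d\ge2$ and $a\in(0,1)$. Let $X$ equal $0$ with probability $a$ and otherwise be uniform on $B(0,1)$. Put $Y=\mathbb I[X\ne0]$, so that $\mathrm{Err}_{\rm opt}=0$. The classifier based on $D_H$ is inconsistent. If $a>1/2$, then $\liminf E[\mathrm{Err}_n]\ge1-a$ for each of $D_H$, $D_S$ and $D_{Pr}$.*

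## 4. Final comments

For halfspace depth and $d\ge10$, the infimum of the exponents $p$ for which local $L^p$ integrability guarantees consistency lies in $[2,d]$. We have not determined it. Lemma A.3 is false for $p<d$, so lowering the upper bound would require another method.

We do not know whether every density gives consistency when $2\le d\le9$. The restriction $d\ge10$ comes from a counting step in Lemma A.6 that we have not optimized. For simplicial depth, we have ruled out universal consistency but have not extended the positive result of [15].

## Appendix: Proofs

We use the following standard facts; see [5, 6].

- Slabs, including hyperplanes, form a Vapnik–Chervonenkis class. The supremum of $|P^{(n)}(S)-P(S)|$ over this class therefore tends to zero almost surely, and its expectation is at most $C_d/\sqrt n$.
- McDiarmid's inequality: if a function $T$ of $n$ independent variables changes by at most $c$ when one of them is replaced, then $\Pr[|T-ET|>\varepsilon]\le2\exp(-2\varepsilon^2/(nc^2))$.

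### A.1. Universal consistency

**Lemma A.1.** *Let $Q$ be a probability measure, and let $V$ be the linear space parallel to $A(Q)$. Then $\Delta(Q)<1$. If $V\ne\{0\}$, then for every $x$,*
$$\lim_{c\downarrow0}\ \sup_{u\in V,\,\|u\|=1}Q\{z:|u'(z-x)|\le c\}\le\Delta(Q).$$

*Proof.* If $V=\{0\}$, then $\Delta(Q)=0$. Otherwise, it suffices to consider hyperplanes with a unit normal in $V$. If $(u_l,b_l,c_l)\to(u,b,0)$ with unit vectors $u_l\in V$, Fatou's lemma gives
$$\limsup_l Q\{z:|u_l'z-b_l|\le c_l\}\le Q\{z:u'z=b\}.$$
The limiting hyperplane does not contain $A(Q)$, so its mass is at most $\Delta(Q)$ and is less than $1$. Also, $Q\{z:u_l'z=b_l\}\to0$ if $|b_l|\to\infty$. Both claims follow by compactness. ∎

Let $P_c$ be the nonatomic part of $P$. For $\kappa\in(0,1)$, define
$$\Gamma(z,x)=\{z+t(x-z)+tw:\ 0<t\le1,\ \|w\|<\kappa\|x-z\|\},\qquad\psi(z,x)=P(\Gamma(z,x)).$$

**Lemma A.2.** *(i) If $y\in\Gamma(z,x)$, then $\psi(y,x)\le\psi(z,x)$.*

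*(ii) There is $\gamma=\gamma(d,\kappa)$ such that $P_c\{x:\psi(z,x)\le s\}\le\gamma s$ for all $z$ and all $s\ge0$.*

*Proof.* (i) The set $\Gamma(z,x)$ is convex, lies in $B(x,\|z-x\|)$, and contains the open ball with center $x$ and radius $\kappa\|z-x\|$. It therefore contains $\Gamma(y,x)$.

(ii) Partition $\mathbb R^d\setminus\{z\}$ into $\gamma$ Borel cones with vertex $z$, in each of which any two unit directions are at distance less than $\kappa$. If $x,y$ lie in one cone and $\|y-z\|\le\|x-z\|$, then $y\in\Gamma(z,x)$: take $t=\|y-z\|/\|x-z\|$. The part of $\{x:\psi(z,x)\le s\}$ in one cone is thus covered by an increasing sequence of truncated cones, each of mass at most $s$. ∎

**Proof of Theorem 3.1.** If $x$ is an atom of $P$, then eventually at least $k$ observations equal $x$. By (Q4), they are its only neighbors, so $\hat\eta_n(x)\to\eta(x)$ almost surely. It remains to treat the integral with respect to $P_c$.

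*Step 1: localization.* Let $\nu$ and $\kappa$ be as in (Q4). If $z\in A(P)$ and $y=z+t(x-z)+tw$ belongs to $\Gamma(z,x)\cap A(P)$, then
$$\nu(y-x)\le(1-t)\nu(z-x)+t\|w\|<\nu(z-x),$$
so $y$ is strictly deeper than $z$.

Let $G_n(\kappa)$ be the set of $x$ such that $\Gamma(X_i,x)$ contains fewer than $k$ observations for every $i\in\mathcal N(x)$. These sets increase as $\kappa$ decreases. By (Q4), Fubini's theorem and Fatou's lemma,
$$\lim_{\kappa\downarrow0}\liminf_nP(G_n(\kappa))=1\quad\text{almost surely.}$$
We may therefore fix a rational $\kappa$ and integrate over $G_n(\kappa)$ only.

Put $p_n=4(k+3\log n)/n$ and
$$\tilde{\mathcal N}(x)=\{i:\ \psi(X_i,x)\le p_n\text{ and }\Gamma(X_i,x)\text{ contains fewer than $k$ observations}\}.$$
Let $G_n'=\{x\in G_n(\kappa):\mathcal N(x)\subset\tilde{\mathcal N}(x)\}$. For $s>p_n$ and $n\ge2$,
$$\Pr[\mathrm{Bin}(n-1,s)<k]\le2^k(1-s/2)^{n-1}\le n^{-3}.$$
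Hence $E\,P(G_n(\kappa)\setminus G_n')\le n^{-2}$, and it suffices to integrate over $G_n'$.

*Step 2: noise.* Let
$$T_1=\int_{G_n'}\Big|\sum_iW_i(x)(Y_i-\eta(X_i))\Big|\,P_c(dx).$$
Given $X_1,\dots,X_n$, its mean is at most $k^{-1/2}$. By Lemma A.2(ii), changing one label changes $T_1$ by at most $\gamma p_n/k=O(\log n/n)$. McDiarmid's inequality and the Borel–Cantelli lemma give $T_1\to0$ almost surely.

*Step 3: bias.* Fix $\varepsilon>0$. Choose a uniformly continuous $\eta^*:\mathbb R^d\to[0,1]$ such that $g=|\eta-\eta^*|$ satisfies $\int g\,dP<\varepsilon$. Then
$$\Big|\sum_iW_i(x)\eta(X_i)-\eta(x)\Big|\le\sum_iW_i(x)g(X_i)+\sum_iW_i(x)|\eta^*(X_i)-\eta^*(x)|+g(x).$$
For $x\in G_n'$, every neighbor lies within $\kappa^{-1}$ times the distance from $x$ to its $k$th Euclidean neighbor. That distance tends to zero almost surely for $x$ in the support of $P$. So the integral of the middle term over $G_n'$ tends to zero almost surely.

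The integral of the first term over $G_n'$ is at most
$$T_2=\int\min\Big\{1,\frac1k\sum_{i\in\tilde{\mathcal N}(x)}g(X_i)\Big\}P_c(dx).$$
For those $n$ with $k\ge\log n$, Lemma A.2(ii) gives $T_2\le16\gamma n^{-1}\sum_ig(X_i)$.

For the other $n$, let $U$ be the $k$th smallest of $n-1$ independent uniform variables on $[0,1]$. Then $\Pr[\mathrm{Bin}(n-1,s)<k]=\Pr[U>s]$ and $EU=k/n$, so
$$ET_2\le\frac nk\int g(z)\,E\big[P_c\{x:\psi(z,x)<U\}\big]\,P(dz)\le\gamma\varepsilon .$$
By Lemma A.2(i), moving one observation from $y$ to $\tilde y$ affects the integrand of $T_2$ only where $\psi(y,x)\le p_n$ or $\psi(\tilde y,x)\le p_n$. Thus $T_2$ changes by at most $2\gamma p_n=O(\log n/n)$, and McDiarmid's inequality applies again.

The two cases give $\limsup T_2\le16\gamma\varepsilon$ almost surely. Letting $\varepsilon\downarrow0$ and using (3.1) proves the first assertion.

*Step 4: verification of (Q4).* We may assume $V\ne\{0\}$. Fix $x$ in the support of $P$.

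(i) Almost surely, the observations eventually span $A(P)$, and then $A(P_x^{(n)})=A(P_x)=A(P)$. Uniform convergence over hyperplanes shows that the quantile order used by $D_*$ tends to $\alpha=(1+\Delta(P_x))/2$, which lies in $(\Delta(P_x),1)$. By Lemma A.1 applied to $P_x$, there are $0<c<C$ with
$$\sup_{u\in V,\,\|u\|=1}P\{z:|u'(z-x)|\le c\}<\alpha<P(B(x,C)).$$
Under $P_x^{(n)}$ we have $m_u=u'x$, and eventually $c\le s_u\le C$ for all unit $u\in V$. For $v\in V$, both $u'v$ and $s_u$ depend only on the projection of $u$ on $V$. Hence $\nu(v)=c\sup_u|u'v|/s_u$ satisfies (Q4) with $\kappa=c/C$.

(ii) The same argument works with $\alpha=1/2$ and Lemma A.1 applied to $P$.

(iii) The mean of $P_x^{(n)}$ is $x$, and its covariance matrix converges almost surely to the positive definite matrix $E[(X-x)(X-x)']$. ∎

### A.2. Consistency for halfspace depth

For $1\le j\le n$, let $q_j(x,u)$ be the $j$th largest of the numbers $|u'(X_i-x)|$. It is continuous, even and positively homogeneous in $u$, it is nonincreasing in $j$, and
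$$|q_j(x,u)-q_j(y,u)|\le|u'(x-y)|.\tag{A.1}$$
Put $U_0(x)=\mathbb R^d$ and
$$U_j(x)=\{v:|u'v|<q_j(x,u)\text{ for all }u\ne0\}.$$
For $j\ge1$, this set is either empty or the open unit ball of a norm. In the latter case, we call $E=x+U_j(x)$ a *cell* with center $x$ and index $j$, and write $tE=x+tU_j(x)$. Let $\mathcal M_ng(x)$ be the largest Lebesgue average of $|g|$ over a cell centered at $x$, or $0$ if there is no such cell.

**Lemma A.3.** *For $p>d$, there is $C=C(d,p)$ such that, for every sample, every $g\in L^p(\mathbb R^d)$ and every $\lambda>0$,*
$$|\{\mathcal M_ng>\lambda\}|\le C\lambda^{-p}\|g\|_p^p .$$

*Proof.* Assume $g\ge0$. The first step parallels the engulfing property of Macbeath regions (Ewald, Larman and Rogers [7]).

*Step 1: covering.* Let $E=x+U_j(x)$ and $F=y+U_l(y)$ be cells with $l\ge j$. Suppose that $cE$ and $cF$ share a point $z$, where $c\le1/2$. By (A.1),
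$$\tfrac12q_l(y,u)\le q_l(z,u)\le q_j(z,u)\le\tfrac32q_j(x,u).$$
Hence $U_l(y)\subset3U_j(x)$, and therefore
$$y\in4cE,\qquad tF\subset(4c+3t)E\quad(t>0).\tag{A.2}$$
Given any family of cells, select cells with disjoint $c$-dilates as follows. Take a maximal collection of index $1$, extend it maximally by cells of index $2$, and so on. This yields countably many cells $E_i$ such that the $cE_i$ are disjoint and every $F$ in the family satisfies (A.2) with some $E=E_i$.

*Step 2: the exceptional set.* Fix $\theta\in(d/p,1)$. For $t\ge1$, call a cell $E$ *$t$-heavy* if
$$\int_{E/2}g^p>\lambda^pt^{\theta p}|E|.$$
By Step 1 with $c=1/2$, the union of the sets $tE$ over all $t$-heavy cells has measure at most $(5t)^dt^{-\theta p}\lambda^{-p}\|g\|_p^p$. Let $\Omega$ be the union of these sets over $t=1,2,4,\dots$. Since $\theta p>d$, we have $|\Omega|\le C\lambda^{-p}\|g\|_p^p$. After rescaling $\lambda$, it suffices to prove that $\mathcal M_ng\le C\lambda$ outside $\Omega$.

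*Step 3: decomposition of a cell.* Translate so that the point considered is $0\notin\Omega$. Fix a cell $U=U_j(0)$ and write $q=q_j$. For $z\in U$, (A.1) shows that
$$e(z)=\min_{u\ne0}\frac{q(z,u)}{q(0,u)}\in(0,2).$$
Thus $E_z=z+U_j(z)$ is a cell, and it lies in $3U$. For $t=1,2,4,\dots$, put
$$A_t=\{z\in U:1/t\le e(z)<2/t\},\qquad A_t^*=\bigcup_{z\in A_t}E_z .$$
If $z\in A_t$, then $U\subset tU_j(z)$, so $0\in tE_z$ and $E_z$ is not $t$-heavy. Hölder's inequality gives $\int_{E_z/2}g\le\lambda t^\theta|E_z|$.

Apply Step 1 to these cells with $c=1/8$. The selected sets $E_i/2$ cover $A_t$, and the $E_i/8$ are disjoint subsets of $A_t^*$. Therefore
$$\int_{A_t}g\le8^d\lambda t^\theta|A_t^*|.\tag{A.3}$$

*Step 4: $A_t^*$ lies in a thin convex shell.* Put $\varepsilon=2/t$. Let $\mathcal U$ be the set of $u$ with $q(0,u)=1$ for which some $z_u\in U$ satisfies $u'z_u\ge0$ and $q(z_u,u)\le\varepsilon$. By (A.1), $1-\varepsilon\le u'z_u<1$. Hence, for every $z\in U$ and $u\in\mathcal U$,
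$$q(z,u)\le\varepsilon+|u'z-u'z_u|\le2\varepsilon+1-u'z .$$
It follows that $A_t^*$ lies in the convex set
$$K=\{y\in3U:\ u'y\le1+2\varepsilon\text{ for all }u\in\mathcal U\},$$
which contains $0$.

On the other hand, let $z\in A_t$. A vector $u$ attaining $e(z)$, suitably scaled and signed, belongs to $\mathcal U$ with $z_u=z$. Every $y\in E_z$ then satisfies $u'y>1-2\varepsilon$. So if $\varepsilon<1/2$, the set $A_t^*$ misses $\frac{1-2\varepsilon}{1+2\varepsilon}K$, and
$$|A_t^*|\le4d\varepsilon\,3^d|U|.$$
This bound is trivial for $\varepsilon\ge1/2$. Summing (A.3) over dyadic $t$ gives $\int_Ug\le C\lambda|U|\sum_tt^{\theta-1}$, and the series converges. ∎

The lemma fails for $p<d$. For a sample spanning $\mathbb R^d$, the cells $x+U_1(x)$ all contain a fixed ball and have volume $O(\|x\|)$ as $\|x\|\to\infty$. The indicator of that ball is then a counterexample.

In the next two lemmas, $D=D_H$ and $P$ is any law with a density. Fix $x$, write $Z_i=X_i-x$, and put $I_j=\{i:Z_i\in U_j(x)\}$. Let $\bar\eta(A)=\int_A\eta\,dP/P(A)$. The conditioning used below is in the spirit of Tukey's statistically equivalent blocks [17].

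**Lemma A.4.** *Almost surely, $\mathcal N(x)=I_j$ for some $j$. Let $E_n(x)=x+U_j(x)$ for the smallest such $j$. Then $P(E_n(x))>0$ almost surely, and*
$$\Pr\big[|\hat\eta_n(x)-\bar\eta(E_n(x))|>\varepsilon\big]\le2\sum_{m\ge k}e^{-2m\varepsilon^2}.$$

*Proof.* Almost surely, any $d$ or fewer of the $Z_i$ are linearly independent, and no hyperplane contains $d+1$ points $\pm Z_i$ with distinct indices. So for every $u\neq0$ and every $l$, the vectors $Z_i$ with $|u'Z_i|=|u'Z_l|$ are linearly independent. We can then perturb $u$ so that $|u'Z_l|$ increases, the other tied values stay fixed, and strict inequalities persist. With (2.2), this gives
$$2nD_H(X_l,P_x^{(n)})=\min_{u\ne0}\#\{i:|u'Z_i|\ge|u'Z_l|\}=1+\min_{u\ne0}\#\{i:|u'Z_i|>|u'Z_l|\}.$$
The last minimum is at least $j$ exactly when $l\in I_j$. This proves the first claim.

Fix $j\ge1$ and a set $I$ of $m$ indices, and let $\mathcal A_{j,I}$ be the event $\{I_j=I\ne I_{j-1}\}$. Define $\tilde U_j$ like $U_j(x)$, but from the observations outside $I$ only; it is empty if there are fewer than $j$ of them.

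Suppose that the $Z_l$, $l\in I$, all lie in $U_j(x)$, or all lie in $\tilde U_j$. In either case, the $j$ largest values of $|u'Z_i|$ come from outside $I$ for every $u\neq0$. Thus $U_j(x)=\tilde U_j$ and $U_{j-1}(x)=\tilde U_{j-1}$. Consequently, $\mathcal A_{j,I}$ is the intersection of the event $\{Z_l\in\tilde U_j\text{ for all }l\in I\}$ with the event
$$\{Z_i\notin\tilde U_j\text{ for all }i\notin I,\text{ and }Z_i\in\tilde U_{j-1}\text{ for some }i\notin I\},$$
which involves only the observations outside $I$.

Given those observations and $\mathcal A_{j,I}$, the set $x+\tilde U_j$ thus has positive mass, and the pairs $(X_l,Y_l)$, $l\in I$, are independent copies of $(X,Y)$ conditioned on $X\in x+\tilde U_j$. Their mean label deviates from $\bar\eta(x+\tilde U_j)$ by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$. The same bound holds for $j=0$ and $m=n$.

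For fixed $m$, the events $\mathcal A_{j,I}$ are disjoint, because the sets $I_j$ are nested. Summing over them, and then over $m\ge k$, completes the proof. ∎

**Lemma A.5.** *If $x$ is in the support of $P$, then $\operatorname{diam}E_n(x)\to0$ almost surely.*

*Proof.* Fix $a>0$. Put $b=P(B(x,a))>0$ and $j_n=\lceil n(1-b/2)\rceil$. By Lemma A.1, there is $c>0$ such that every closed slab with center $x$ and half-width $c$ has mass less than $b/4$. Almost surely for large $n$, we have $c<q_{j_n}(x,u)\le a$ for all unit $u$, so
$$B(0,c)\subset U_{j_n}(x)\subset B(0,a).$$
Thus $\liminf\#I_{j_n}/n>0$. Eventually $\mathcal N(x)\subset I_{j_n}$, and all neighbors lie in $B(x,a)$.

Since $a$ is arbitrary and $P\{x\}=0$, it follows that $\#\mathcal N(x)=o(n)$. The inclusion $\mathcal N(x)\subset I_{j_n}$ is therefore eventually strict. Then $E_n(x)$ has index greater than $j_n$, and so lies in $B(x,a)$. ∎

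**Proof of Theorem 3.2.** By Lemma A.4, Fubini's theorem and Markov's inequality,
$$\Pr\Big[\int|\hat\eta_n(x)-\bar\eta(E_n(x))|\,P(dx)>2\varepsilon\Big]\le\frac2\varepsilon\sum_{m\ge k}e^{-2m\varepsilon^2}.$$
This bound tends to zero, and it is summable if $k/\log n\to\infty$.

By Lemma A.5, almost every sample sequence satisfies $\operatorname{diam}E_n(x)\to0$ for $P$-almost all $x$. Fix such a sequence. It remains to show that $\bar\eta(E_n(x))\to\eta(x)$ in $P$-measure. At points of type (b), the convergence holds pointwise.

The points of type (a) are covered by countably many open balls $O$, on each of which $f\in L^p$ for some $p>d$. Fix one, and let $g$ be $f\,\mathbb I_O$ or $\eta f\,\mathbb I_O$. Write $A_ng(x)$ for the Lebesgue average of $g$ over $E_n(x)$. If $g^*$ is continuous with compact support and $E_n(x)\subset O$, then
$$|A_ng(x)-g(x)|\le\mathcal M_n(g-g^*)(x)+|A_ng^*(x)-g^*(x)|+|g^*(x)-g(x)|.$$
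For almost every $x\in O\cap\{f>0\}$, eventually $E_n(x)\subset O$, and the middle term tends to zero. By Lemma A.3, the other two terms are small in measure, uniformly in $n$, when $\|g-g^*\|_p$ is small.

Hence $A_ng\to g$ in Lebesgue measure on $O\cap\{f>0\}$. Taking the ratio for the two choices of $g$ gives $\bar\eta(E_n(\cdot))\to\eta$ in $P$-measure on $O$. ∎

### A.3. Counterexamples

Write $\mathcal C=[0,1]^d$ and $c_d=1/(10^4d)$. The next lemma adds a very small mass that supplies most of the neighbors for a fixed proportion of $\mathcal C$. As in classical counterexamples on differentiation of integrals (see de Guzmán [10]), many thin neighborhoods will share a small common part. The work lies in making the measure itself produce these neighborhoods.

**Lemma A.6.** *Let $d\ge10$, $\varepsilon\in(0,1)$ and $p\in[1,2)$. Let $Q_0$ be a measure with a bounded, compactly supported density that is at least $1$ on $\mathcal C$. There are $\omega_0,v_0>0$ such that, for every large integer $J$, with $\omega=\omega_0/J$ and $v=v_0/J^2$, one can find*

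- *bounded, compactly supported functions $g_1,g_2\ge0$ with $\int(g_1+g_2)\le\varepsilon$, $\|g_1\|_p\le\varepsilon$, and $g_2=0$ on $B(0,1/\varepsilon)$;*
- *a Borel set $G\subset\mathcal C$ with $|G|\ge c_d$, and numbers $t(x)$ for $x\in G$,*

*such that $Q=Q_0+(g_1+g_2)\,dz$ satisfies, for every $x\in G$,*
$$Q\{y:\rho_Q(x,y)\le t(x)-\omega\}\ge32v,\tag{A.4}$$
$$|\{y\in\mathcal C:\rho_Q(x,y)<t(x)\}|\le v.\tag{A.5}$$

*Proof.* Choose $B\ge1$ such that $Q_0(S)+|S\cap[0,2]^d|\le Bs$ for every slab $S$ of half-width $s$. Put
$$b=\frac1{4dB},\qquad K=768\,(2d)^{d-3}b^{2-d}.$$
We choose, in this order, a large integer $N$, a large even integer $L$, the integer $J$, and a small $\theta>0$. Constants in $O(\cdot)$ do not depend on $L$, $J$ or $\theta$. Set
$$\beta=\frac1{50N},\qquad m=L^5,\qquad H=30dL^2,\qquad \delta=\frac{\beta}{2mL},$$
$$h=\frac1{mJH},\qquad\omega=50dBLh,\qquad w=2NL^2\omega .$$
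Note that $N^{-1}\mathbb Z\subset\delta\mathbb Z$ and $w=O(L^{-4})$.

The *planar coordinates* of $x\in\mathbb R^d$ are $(\xi,\zeta)=(Lx_1,x_2/h)$. A planar line of slope $a$ corresponds to a hyperplane whose unit normal $u_a$ is proportional to $(-aLh,1,0,\dots,0)$. We write $e_j$ for the coordinate vectors.

*Step 1: a decreasing family of convex functions.* For $r=0,\dots,NL^2$, define $\phi_r$ on $[0,L]$, affine between consecutive integers, as follows. Start from $\phi_0(i)=2i^2$. In each of the first $N$ steps, lower the values at all even integers by $1/N$. In each of the next $N$ steps, do the same at the odd integers, and continue alternately.

For $0\le i<L$, let $\ell_{i,r}$ be the affine function that equals $\phi_r$ on $[i,i+1]$. Its slope lies in $[4i+1,4i+3]\cap N^{-1}\mathbb Z$, so $\phi_r$ is convex. On $[0,L]$,
$$|\phi_r|\le2L^2,\qquad|\ell_{i,r}|\le6L^2,\qquad\ell_{i,\tilde r}\le\phi_r\ \text{ for all $i$ and all }\tilde r\ge r.\tag{A.6}$$

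Call $(i,r)$, with $1\le i<L$ and $r\ge1$, a *pivot* if $\phi_r(i)=\phi_{r-1}(i)$. In that case $\phi_r(i)$ is an integer and $\phi_r(i+1)=\phi_{r-1}(i+1)-1/N$. There are $(L-1)NL^2/2$ pivots.

Let $G$ consist of the $x\in\mathcal C$ such that, for some pivot $(i,r)$ and some integer $1\le\pi<mJ$,
$$i+\tfrac14\le\xi\le i+\tfrac12,\qquad5\beta\le\zeta-\pi H-\phi_r(\xi)\le10\beta.\tag{A.7}$$
These pieces are disjoint, since $\phi_{r-1}(\xi)-\phi_r(\xi)\ge1/(4N)>10\beta$ for such $\xi$. Each has volume $h/(40NL)$, so
$$|G|=\frac{(mJ-1)(L-1)}{2400\,d\,mJL}\ge c_d .$$

*Step 2: the hubs.* For integers $0\le i<L$ and $0\le l<1/h$, the *hub* $(i,l)$ consists of the points with $x_3,\dots,x_d\in[0,1]$ and planar coordinates
$$(i+\sigma,\ l+4i\sigma+\tilde\sigma),\qquad0\le\sigma\le\beta,\quad5\beta\le\tilde\sigma\le6\beta .$$
The hubs are disjoint and have total volume $\beta^2$. Let $g_1$ equal $K/(N\beta^2)$ on the hubs and $0$ elsewhere. Each hub has mass $Kh/(NL)$, and
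$$\int g_1=K/N,\qquad\|g_1\|_p=50^{2-2/p}KN^{1-2/p}.$$
Since $p<2$, we can fix $N$ so that both quantities are at most $\varepsilon/3$.

For fixed $x_3,\dots,x_d$, the integral of $g_1$ over a rectangle of the grid $L^{-1}\mathbb Z\times h\mathbb Z$ is at most the area of that rectangle. The rectangles that carry mass lie in $[0,2]^2$. Hence $Q_1=Q_0+g_1\,dz$ satisfies, for unit $u$,
$$Q_1\{z:|u'(z-x)|\le s\}\le B\big(s+|u'e_1|/L+h\big).\tag{A.8}$$

Associate with $x$ in (A.7) the hub $(i,\phi_r(i)+\pi H)$. A point $y$ of that hub lies at a height in $[2\beta,6\beta]$ above $\ell_{i,r}+\pi H$. Consequently:

**(S)** The planar segment from $y$ to $2x-y$ lies over $[i,i+1]$, at heights in $[2\beta,20\beta]$ above $\phi_r+\pi H$. The planar coordinates $(\Delta\xi,\Delta\zeta)$ of $y-x$ satisfy $|\Delta\xi|\le1/2$ and $|\Delta\zeta|\le3L$.

*Step 3: heavy atoms, which select the directions of the slabs.* Put $q=\lceil(5L/\delta)^{1/(d-2)}\rceil$. Since $5L/\delta=500NL^7$ and $d\ge10$, we have $q=O(L^{7/8})$. For large $L$, also $q^{d-2}\le10L/\delta$. Define
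$$T=\{0\}\cup\{jq^l:\ q\le j<2q,\ 0\le l\le d-3\},\qquad\tau=\frac{\varepsilon}{3\,\#T},$$
where $j,l$ are integers. Then $\#T=(d-2)q+1$, so $\tau L\to\infty$ as $L\to\infty$.

For a subset $F\subset T$ with $d-1$ elements, put
$$a(F)=\delta\Big(\sum_{\sigma\in F}\sigma-\sum_{l=1}^{d-2}q^l\Big).$$
Then $a(F)\in\delta\mathbb Z$ and $|a(F)|\le20dL$. By expansion in base $q$, every $a\in\delta\mathbb Z\cap[0,5L)$ equals $a(F)$ for some $F$ containing $0$.

Write $\prod_{\sigma\in F}(s-\sigma)=s^{d-1}+f_1s^{d-2}+\dots+f_{d-1}$. For $\lambda>0$, set
$$n_F=\big(-a(F)Lh,\ 1,\ \lambda f_2,\ \dots,\ \lambda f_{d-2},\ f_{d-1}/\lambda\big).$$
This is the image of $(1,f_1,\dots,f_{d-1})$ under an invertible linear map that does not depend on $F$. So there are vectors $z_s$, $s\in T$, obtained from $(s^{d-1},\dots,s,1)$ by an invertible linear map, such that
$$n_F'z_s=\prod_{\sigma\in F}(s-\sigma).$$
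Any $d$ of the $z_s$ are linearly independent, and those with $s\in F$ span $n_F^\perp$. As $\lambda\to0$, the direction of $n_F$ tends to $u_{a(F)}$ if $0\in F$, and to $\pm e_d$ otherwise.

Place a *heavy atom* of mass $\tau$ at each point $Rz_s$. Suppose that a slab with unit normal $u$, center $x\in\mathcal C$ and half-width at most $d$ contains $Rz_s$. Then $|u'z_s|\le2d/R$. Given $\theta$, we can therefore take $\lambda$ small and then $R$ large so that the following hold for all $x\in\mathcal C$.

**(H1)** Such a slab contains at most $d-1$ heavy atoms. If it contains $d-1$, then $u$ is within $\theta$ of $\pm e_d$, or of $\pm u_a$ for some $a\in\delta\mathbb Z$ with $|a|\le20dL$.

**(H2)** Each of the vectors $e_d$ and $u_a$, $a\in\delta\mathbb Z\cap[0,5L)$, is within $\theta$ of a unit normal to a hyperplane through $x$ and $d-1$ heavy atoms.

*Step 4: light atoms, which select the positions of the slabs.* Relabel the $M=L(NL^2+1)$ functions $\ell_{i,r}$ as $\ell_1,\dots,\ell_M$. Let $a_c$ be the slope of $\ell_c$ and $r_c$ its index $r$. For large $L$, we have $M<m$. Put
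$$w_r=w+2r\omega\in[w,2w],\qquad \Xi=JH/\delta .$$
For $1\le c\le M$ and $0\le j<J$, place a *light atom* of mass $w_{r_c}$ at the point with planar coordinates
$$\big(-\Xi,\ \ell_c(-\Xi)-(cJ+j)H\big)$$
and remaining coordinates $(0,\dots,0,3)$. The total light mass is at most $2MJw=O(1/L)$.

The planar line of slope $a_c+l\delta$ through atom $(c,j)$ is
$$\xi\mapsto\ell_c(\xi)+(lJ-cJ-j)H+l\delta\xi.\tag{A.9}$$
If $l$ is an integer and $lJ-cJ-j=\pi\in[1,mJ)$, then $0\le l\le2m$, so $0\le l\delta\xi\le\beta$ on $[0,L]$. We draw two consequences.

**(L1)** For every $c$ and every $1\le\pi<mJ$, some line through a light atom of mass $w_{r_c}$ lies between $\ell_c+\pi H$ and $\ell_c+\pi H+\beta$ on $[0,L]$. Its slope lies in $\delta\mathbb Z\cap[a_c,a_c+\beta]$.

To see this, choose $j\equiv-\pi$ modulo $J$ and solve for $l$.

**(L2)** Let $x,y$ be as in (S), and let $a\in\delta\mathbb Z$ with $|a|\le20dL$. For at most one light atom does the line of slope $a$ through it pass at vertical distance less than $\beta$ from the segment in (S). That atom has $r_c<r$.

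Indeed, write $a=a_c+l\delta$ for such an atom. By (A.6), (A.9) and (S),
$$|lJ-cJ-j-\pi|\,H\le(20d+13)L^2<H.$$
So $lJ-cJ-j=\pi$, and $0\le l\delta<1/N$. As $a_c\in N^{-1}\mathbb Z$, the slope $a$ determines $l$, hence $cJ+j$, hence $(c,j)$. If $r_c\ge r$, then (A.6) places the line on or below $\phi_r+\pi H+\beta$, which is at least $\beta$ below the segment. This proves (L2).

Define $g_2$ by spreading each heavy or light atom uniformly over the ball of radius $\theta$ around it. For large $L$, $J$ and $R$, the functions $g_1,g_2$ have the required size and support. For $x$ as in (A.7), put
$$t(x)=(d-1)\tau+w_r,\qquad v=\frac{4h}{NL}\,(2d\tau)^{d-3}\,6w .$$
Since $\tau$ does not depend on $J$, the numbers $\omega$ and $v$ are proportional to $J^{-1}$ and $J^{-2}$. The light atoms do not depend on $\theta$, so each requirement below that $\theta$ be small is uniform in $x,y\in\mathcal C$.

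*Step 5: proof of (A.4).* Consider the points $y$ of the hub associated with $x$ that satisfy
$$|y_j-x_j|\le b\tau\quad(3\le j\le d-1),\qquad|y_d-x_d|\le bw .$$
They lie in $\mathcal C$, and their total mass is at least $\frac{Kh}{NL}(b\tau)^{d-3}bw=32v$.

Fix such a $y$ and a unit vector $u$, and put $S=S(x,y,u)$. The $g_2$-mass of $S$ is at most the mass of the atoms in the slab $S^+$ obtained by increasing the half-width by $\theta$. By (H1), one of three cases occurs.

- *$S^+$ contains at most $d-2$ heavy atoms.* The half-width of $S$ is at most $db\tau+O(1/L)$. By (A.8) and the bound on the total light mass,
$$Q(S)\le(d-2)\tau+\tau/4+O(1/L)\le(d-1)\tau$$
for large $L$, because $\tau L\to\infty$.

- *$u$ is within $\theta$ of $\pm e_d$.* For small $\theta$, the slab $S^+$ contains no light atom, since these have last coordinate $3$. By (A.8),
$$Q(S)\le(d-1)\tau+B(bw+2h)\le(d-1)\tau+w/2 .$$

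- *$u$ is within $\theta$ of $\pm u_a$, with $a\in\delta\mathbb Z$ and $|a|\le20dL$.* By (S), $|u_a'(y-x)|\le(3+10d)Lh$, and also $|u_a'e_1|/L\le20dLh$. For small $\theta$, (A.8) thus gives $Q_1(S)\le\omega$. By (L2), again for small $\theta$, the light mass in $S^+$ is at most $w_{r-1}$. Hence
$$Q(S)\le(d-1)\tau+w_{r-1}+\omega .$$

In all three cases $Q(S)\le t(x)-\omega$, which proves (A.4).

*Step 6: proof of (A.5).* Let $y\in\mathcal C$ satisfy $\rho_Q(x,y)<t(x)$. For large $L$, we have $t(x)\le d\tau$. Since $Q(S(x,y,e_j))\ge|y_j-x_j|$, it follows that $|y_j-x_j|\le d\tau$ for all $j$.

Suppose that $|y_d-x_d|>3w$, and take the normal $u$ near $e_d$ given by (H2). For small $\theta$, the slab $S(x,y,u)$ contains $d-1$ heavy balls and a part of $\mathcal C$ of volume at least $2w$. Its mass is then at least $t(x)$, a contradiction. So $|y_d-x_d|\le3w$.

Finally, apply (L1) to $\ell_{i,r}$ and $\ell_{i-1,r}$. This gives two lines through light atoms of mass $w_r$, whose slopes $a,\tilde a\in\delta\mathbb Z\cap[0,5L)$ satisfy $a-\tilde a\ge1$. Their vertical distances from $x$ are at most $10\beta$ and $3+10\beta$, respectively. We must have
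$$|\Delta\zeta-a\Delta\xi|\le11\beta,\qquad|\Delta\zeta-\tilde a\Delta\xi|\le4 .$$
Otherwise, for small $\theta$, the slab $S(x,y,u)$ with the normal $u$ near $u_a$ or $u_{\tilde a}$ given by (H2) would contain $d-1$ heavy balls and a light ball of mass $w_r$.

These two inequalities define a parallelogram of planar area at most $176\beta\le4/N$. Together with the bounds on $y_3,\dots,y_d$, this gives (A.5). ∎

**Proof of Theorem 3.3.** Let $Q^{[0]}$ be Lebesgue measure on $\mathcal C$. At stage $s\ge1$, apply Lemma A.6 to $Q^{[s-1]}$ with $p=2-1/s$ and
$$\varepsilon_s=2^{-s}\min\{c_d/2,\ \omega_1/4,\ \dots,\ \omega_{s-1}/4\},$$
where $\omega_l$ is the value of $\omega$ at stage $l$.

Since $k_n/n\to0$, for every large $n$ there is an admissible $J$ with
$$\frac{k_n}{8n}\le v\le\frac{k_n}{4n}.$$
Then $n\omega^2\ge k_n\omega_0^2/(8v_0)$, which tends to infinity. Fix such a pair $(n_s,J)$ with $n_s\ge s$ and $n_s\omega^2\ge s$. Denote the resulting objects by $Q^{[s]}$, $G_s$, $\omega_s$ and $g^{[s]}=g_1+g_2$.

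Put $g=\sum_sg^{[s]}$ and $Z=1+\int g$, so that $\int g\le c_d/2$ and $Z\le2$. Define the law of $(X,Y)$ by
$$\Pr[X\in A,\,Y=0]=\frac{|A\cap\mathcal C|}Z,\qquad\Pr[X\in A,\,Y=1]=\frac1Z\int_Ag .$$
Only finitely many of the functions $g_2$ are nonzero on a given ball. By Hölder's inequality, the $L^p$ norms of the functions $g_1$ on that ball are summable for each $p\in[1,2)$. So the density of $X$ is locally in $L^p$ for all $p<2$. The constant rule $0$ shows that $\mathrm{Err}_{\rm opt}\le c_d/(2Z)$.

Take $n=n_s$ and $x\in G_s$. The later stages add mass at most $\omega_s/4$, and $n\omega_s^2\to\infty$. By the Vapnik–Chervonenkis bound, with probability tending to one,
$$\rho_{Q^{[s]}}-\omega_s/4\le Z\rho_{P^{(n)}}\le\rho_{Q^{[s]}}+\omega_s/2$$
everywhere. On this event, (2.2) shows that every observation in the set of (A.4) is strictly deeper than every observation in $\mathcal C$ outside the set of (A.5).

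The set in (A.4) has probability at least $16v\ge2k/n$. An observation has label $0$ and lies in the set of (A.5) with probability at most $k/(4n)$. By Chebyshev's inequality, with probability $1-O(1/k)$, there are at least $k$ observations of the first kind and fewer than $k/2$ of the second. All observations with label $0$ lie in $\mathcal C$. So fewer than $k/2$ neighbors of $x$ have label $0$, and $\hat m_n(x)=1$.

These bounds are uniform over $x\in G_s$. Therefore
$$\liminf_{s\to\infty}E[\mathrm{Err}_{n_s}]\ge c_d/Z>\mathrm{Err}_{\rm opt}. \qquad∎$$

**Proof of Proposition 3.1.** Let $a_n$ be the proportion of observations equal to $0$, so that $a_n\to a$ almost surely. Fix $x\ne0$. Almost surely, no nonzero observation $y$ lies on the line through $0$ and $x$. There is then $u\perp x$ with $u'y\ne0$, which gives $\rho_{P^{(n)}}(x,y)\ge a_n$.

The slabs $S(x,0,u)$ miss $0$ and have half-width at most $\|x\|$. Hence
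$$\rho_{P^{(n)}}(x,0)\le\min\{1-a_n,\ C_d\|x\|+o(1)\}.$$
If $C_d\|x\|<a$ or $a>1/2$, the origin eventually has strictly larger halfspace depth than every nonzero observation.

Now let $a_n>1/2$. For projection depth, $s_u=|u'x|$. The origin then has depth $1/2$, and every nonzero observation has depth $0$.

For simplicial depth, (2.2) provides a closed halfspace that contains $y$ and at most $n(1-a_n)$ of the $2n$ symmetrized points. Every simplex containing $y$ has a vertex among those points. Every simplex with a vertex among the $na_n>n(1-a_n)$ zeros contains $0$. So for large $n$, the origin is again strictly deeper than $y$.

In each case, the neighbors of $x$ are eventually the zeros, and $\hat m_n(x)=0$. Integrating over $x$ gives both claims. ∎
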